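# Visual-Inertial Odometry Without Data Association: An Almost Globally Convergent Observer for a Known Number of Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers monocular Visual-Inertial Odometry (VIO) when bearings arrive one at a time and nothing identifies the landmark that produced them. For a bias-free inertial measurement unit (IMU) and a known number $n$ of static landmarks, we construct an exact linear time-varying model of order $n(4n^2+12n+11)/3$ that contains no association variables. Suppose that each landmark is detected along $n+1$ uniformly separated lines in every time window of fixed length. With exact measurements, a Riccati observer then recovers the body-frame velocity, gravity, and unordered map exponentially from every initial estimate. A cascaded attitude observer converges almost globally, up to rotation about gravity. The excitation hypothesis follows from the usual one for labeled landmarks when the bearings have bounded angular speed and are sampled fast enough. On bounded trajectories, we also bound the effect of small sensor errors and of false detections. Two lower bounds complete the analysis. Every exact linear model of single unlabeled detections with analytic coefficients needs more than one quarter as many states, and $n$ lines per window do not always determine the map.

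## I. INTRODUCTION

VIO recovers the motion of a vehicle from an IMU and a camera observing unknown landmarks. Before an image measurement is used, it is normally attributed to a landmark. This step, called data association, relies on appearance, on small image motion, or on an accurate prediction. All three can fail when the landmarks look alike, are detected sporadically, and the estimate is still poor.

Boughellaba, Tayebi, Forbes, and Berkane [1] showed that VIO does not need a good initial estimate. Their observer on $\mathbb{SE}_{3+n}(3)$ carries gravity as an auxiliary state, which makes the translational error exactly linear and leads to almost global convergence. Its state has one column per landmark, and each bearing must be compared with the correct column. We ask whether exact linearity and almost global convergence survive without these labels, and at what cost.

In this work, we show that both survive. The monocular innovation of [1] lies in the plane orthogonal to the bearing, so it can be read as a complex number. The product of the $n$ candidate innovations vanishes at the true state, whichever landmark was detected. This product is an affine function of a finite-dimensional state with linear dynamics. For a bias-free IMU, we obtain the following results.

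1. If $n$ is known and each landmark is persistently seen along $n+1$ separated lines, an observer with $O(n^3)$ states and a Riccati gain has the convergence properties of [1] without labels (Theorem 1). On bounded trajectories, its translational part tolerates small sensor errors and forgets false detections exponentially (Theorem 2).
2. With exact data, one sufficiently excited landmark determines velocity and gravity in finite time, given only an upper bound on the number of landmarks and false detections (Proposition 1).
3. The least order of an analytic exact linear model of single unlabeled detections is $\Theta(n^3)$, whereas $3n+6$ states suffice with labels (Theorem 3). The number $n+1$ in the excitation hypothesis is sharp for map recovery (Proposition 2).

## II. RELATED WORK

### A. Observers for VIO with non-local convergence

Riccati observers for bearings were developed in [2], and auxiliary states were used for navigation with a known map in [3]. The observer of [1] treats unknown landmarks. The observers of [4]–[6] eliminate the landmark states by using bearing derivatives, that is, optical flow. Each of these designs needs either labeled bearings or the flow of individual points. An isolated, anonymous detection provides neither. Our attitude stage is that of [1], and its analysis follows [6].

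### B. Estimation without correspondences

Probabilistic methods handle unknown associations by expectation-maximization [7] or random finite sets [8], without a deterministic global convergence guarantee. Symmetric functions of the measurements [9] or of the state [10] are established tools in multi-target tracking, and tensor lifts describe the observability of ensembles of linear systems [11]. Multiplying candidate residuals to remove an unknown index is also a known idea. It is used to fit algebraic functions to mixed data in [12] and to identify switched systems recursively in [13].

The closest work in vision represents unlabeled image points on a Chow variety [14], [15]. In [15], this gives linear equations for triangulation from complete images taken by known cameras. That $n$ planar points are determined by $n+1$ projections, and not always by $n$, is classical [16]. Here the camera translation and the gravity direction are unknown, and a camera position may supply only one detection. To our knowledge, neither an almost globally convergent observer nor a lower bound on the order of an exact linear model has been given for this problem.

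Section III introduces the polynomial spaces, and Section IV states the problem. Section V presents the observer, Section VI gives the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

## III. PRELIMINARIES

### A. Notations

The unit sphere of $\mathbb R^3$ is $\mathbb S^2$. We write $[u]_\times r=u\times r$ and $\pi(y)=I_3-yy^\top$ for $y\in\mathbb S^2$. Angles between lines lie in $[0,\pi/2]$. Transposes of complex vectors involve no conjugation, and $\mathbb C$ is identified with $\mathbb R^2$ in outputs. The letter $c$ denotes positive constants that are independent of time and of the initial estimates.

### B. Polynomials on the null cone

Let $\mathcal N=\{\xi\in\mathbb C^3:\xi^\top\xi=0\}$. For $y\in\mathbb S^2$, choose a right-handed orthonormal frame $(u,u',y)$ and set $\xi_y=u+\mathrm iu'\in\mathcal N$. This vector is unique up to a phase factor, and

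$$|\xi_y^\top r|=\|\pi(y)r\|,\qquad r\in\mathbb R^3. \tag{1}$$

Up to phase, $\xi_{-y}=\overline{\xi_y}$ and $R\xi_y=\xi_{Ry}$ for $R\in\mathbb{SO}(3)$. The map $y\mapsto\mathbb C\xi_y$ identifies $\mathbb S^2$ with the set of complex lines in $\mathcal N$. The parametrization

$$\xi(s_1,s_2)=\big(s_1^2-s_2^2,\ \mathrm i(s_1^2+s_2^2),\ -2s_1s_2\big) \tag{2}$$

identifies that set with the complex projective line.

Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k$ in $\xi$, restricted to $\mathcal N$, that is, taken modulo $\xi^\top\xi$. Its dimension is $\binom{k+2}2-\binom k2=2k+1$. Through (2), an element of $\mathcal H_k$ is a binary form of degree $2k$. A nonzero element therefore has $2k$ zeros on $\mathbb S^2$, counted with multiplicity. They come in antipodal pairs because the coefficients are real. This is the classical Maxwell–Sylvester description of multipoles [17].

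With two further variables $\tau$ and $w$, define

$$\mathcal P_n=\Big\{\sum_{k=0}^n w^{n-k}\sum_{l=0}^{2k}\tau^l h_{kl}(\xi)\ :\ h_{kl}\in\mathcal H_k\Big\}. \tag{3}$$

The subspace $\mathcal P_n^0$ on which the coefficient of $w^n$ vanishes has dimension

$$D_n=\sum_{k=1}^n(2k+1)^2=\frac{n(4n^2+12n+11)}3. \tag{4}$$

We fix a basis and identify $\mathcal P_n^0$ with $\mathbb R^{D_n}$. Both spaces are preserved by rotations of $\xi$, by shifts of $\tau$, and by substitutions $w\mapsto w+\xi^\top q(\tau)$, where $q$ is a real vector polynomial of degree at most two.

## IV. PROBLEM STATEMENT

### A. System and measurement models

As in [1], the attitude $R$, position $p$, velocity $v$, and landmarks $p_1,\dots,p_n$ obey

$$\dot R=R[\omega]_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,\qquad \dot p_i=0. \tag{5}$$

The IMU measures $\omega$ and $a$, and $g\ne0$ is gravity. The body-frame quantities are

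$$r_i=R^\top(p_i-p),\qquad \nu=R^\top v,\qquad \eta=R^\top g.$$

The camera is calibrated, with center $p_c$ in the body frame. At times $0<t_1\le t_2\le\cdots$, it returns the body-frame bearings

$$y_j=\frac{r_{\iota(j)}(t_j)-p_c}{\|r_{\iota(j)}(t_j)-p_c\|}. \tag{6}$$

The index $\iota(j)$ is unknown. Simultaneous detections are allowed, so (6) covers complete images, incomplete images, and asynchronous events.

**Assumption 1.** The signals $\omega$ and $a$ are continuous and bounded. The landmarks are distinct, and no detected landmark is at the camera center. The number of detections in an interval of unit length is uniformly bounded.

### B. Excitation

**Definition 1.** A landmark is *$(k,\delta,\theta)$-excited* on an interval, where $\delta,\theta>0$, if every closed subinterval of length $\delta$ contains $k+1$ detections of that landmark whose lines $\mathbb R\,R(t_j)y_j$ make pairwise angles of at least $\theta$.

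The observer will not need to know $\delta$, $\theta$, or which detections these are. For the inertial bearing $b_i$ of landmark $i$, the hypothesis used in [1] is

$$\frac1{\delta^*}\int_t^{t+\delta^*}\pi(b_i(s))\,ds\ge\mu^*I_3,\qquad t\ge0. \tag{7}$$

**Lemma 1.** Suppose that $b_i$ satisfies (7) and has angular speed at most $\kappa$. Set $\alpha=\arcsin\sqrt{\mu^*}$ and $\Delta=\alpha/(4n\kappa)$. If the landmark is detected in every closed interval of length $\Delta$, it is $(n,\delta^*+\Delta,\alpha/(2n))$-excited on $[0,\infty)$.

*Proof.* Let $\phi(s)$ be the angle between the lines of $b_i(s)$ and $b_i(t)$. By (7), the mean of $\sin^2\phi$ on $[t,t+\delta^*]$ is at least $\mu^*$. Since $\phi(t)=0$, the function $\phi$ takes each value $l\alpha/n$, $l=0,\dots,n$, on this interval. A detection follows each such instant within time $\Delta$, during which $\phi$ changes by at most $\alpha/(4n)$. The triangle inequality gives the separation. ∎

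No separation between the bearings of different landmarks is required.

### C. Objective

Given $n$, the IMU signals, and the pairs $(t_j,y_j)$, we seek to estimate $\nu$, $\eta$, and the unordered set $\{r_1,\dots,r_n\}$. We also seek the pose up to a constant translation and a constant rotation about $g$, which are unobservable even with labels.

## V. OBSERVER DESIGN

### A. An exact linear model

Let $q_i(t,\tau)=r_i-\nu\tau-\eta\tau^2/2$. This is where landmark $i$ would lie in the body frame after a time $\tau$ of free fall without rotation. Define

$$F(t;\xi,\tau,w)=\prod_{i=1}^n\big(w+\xi^\top q_i(t,\tau)\big)\in\mathcal P_n. \tag{8}$$

**Lemma 2.** The polynomial $F$ solves the linear equation

$$\partial_tE=(\omega\times\xi)^\top\nabla_\xi E+\partial_\tau E-\tau\,(a^\top\xi)\,\partial_wE \tag{9}$$

on $\mathcal P_n$. Moreover, for every $y\in\mathbb S^2$,

$$\big|F(t;\xi_y,0,-\xi_y^\top p_c)\big|=\prod_{i=1}^n\|\pi(y)(r_i-p_c)\|. \tag{10}$$

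*Proof.* The operator $(\omega\times\xi)^\top\nabla_\xi$ annihilates $\xi^\top\xi$, so it is well defined on each $\mathcal H_k$. A degree count shows that the right side of (9) maps $\mathcal P_n$ into $\mathcal P_n^0$. For a constant $E^\circ\in\mathcal P_n$, set

$$E(t;\xi,\tau,w)=E^\circ\Big(R\xi,\ t+\tau,\ w-(R\xi)^\top\big(p+v\tau+\tfrac12g\tau^2\big)\Big). \tag{11}$$

By (5), $\partial_t(R\xi)=R(\omega\times\xi)$ and $(\partial_t-\partial_\tau)(p+v\tau+\frac12g\tau^2)=\tau Ra$. The chain rule then gives (9). The substitution in (11) is invertible, so it yields every solution. The choice $E^\circ=\prod_i(w+\xi^\top p_i)$ gives $F$. Finally, (10) follows from (1). ∎

Put $z=F-w^n\in\mathbb R^{D_n}$. At each detection one factor in (10) vanishes, so

$$\dot z=A(t)z+Ba,\qquad C_jz(t_j)+d_j=0. \tag{12}$$

Here $A(t)$ is the operator of (9) restricted to $\mathcal P_n^0$, and

$$Ba=-n\tau(a^\top\xi)w^{n-1},\qquad C_jE=E(\xi_{y_j},0,-\xi_{y_j}^\top p_c),\qquad d_j=(-\xi_{y_j}^\top p_c)^n.$$

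These coefficients depend only on measured signals. For $n=1$, the state consists of $(r_1,\nu,\eta)$ up to constant factors, and one recovers the translational model of [1].

### B. The observer

Choose $\lambda>0$, a positive definite $P(0)$, and any $\hat z(0)$. Between detections, propagate

$$\dot{\hat z}=A\hat z+Ba,\qquad \dot P=AP+PA^\top+2\lambda P. \tag{13}$$

At detection $j$, set $L_j=PC_j^\top(C_jPC_j^\top+I_2)^{-1}$ and correct

$$\hat z^+=\hat z-L_j(C_j\hat z+d_j),\qquad P^+=(I-L_jC_j)P. \tag{14}$$

The result is independent of the phase of $\xi_{y_j}$. The estimate $\hat F=w^n+\hat z$ is not required to factor.

*Velocity and gravity.* The coefficient of $w^{n-1}$ in $F$ is

$$n\,\xi^\top\big(r_0-\nu\tau-\tfrac12\eta\tau^2\big),\qquad r_0=\frac1n\sum_{i=1}^n r_i. \tag{15}$$

The same coefficient of $\hat F$ defines $\hat r_0$, $\hat\nu$, and $\hat\eta$ as linear functions of $\hat z$.

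*Pose.* With $k_R>0$, let

$$\dot{\hat R}=\hat R\big[\omega+k_R\,\hat\eta\times\hat R^\top g\big]_\times,\qquad \hat p=-\hat R\hat r_0. \tag{16}$$

*Map.* Fix a list $\mathcal Y$ of $\binom n2+1$ pairwise nonparallel unit vectors. Select $y\in\mathcal Y$ to maximize the smallest distance between the roots $\hat w_1,\dots,\hat w_n$ of $\hat F(\xi_y,0,\cdot)$. With $\xi_y=u+\mathrm iu'$, set

$$\hat r_i=-(\operatorname{Re}\hat w_i)\,u-(\operatorname{Im}\hat w_i)\,u'+\operatorname{Re}\left(\frac{y^\top\nabla_\xi\hat F}{\partial_w\hat F}(\xi_y,0,\hat w_i)\right)y. \tag{17}$$

The derivative along $y$ is well defined because $y^\top\xi_y=0$. If the roots are not distinct, set all $\hat r_i=0$. The map is an output only and is never fed back.

### C. Observability and stability

The model (12) has many more states than the physical system, and the added directions could be unobservable. The next lemma rules this out. Let $\Psi$ be the transition matrix of $A$, and define

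$$K_n=\lfloor 8\pi n^2/\theta\rfloor+1,\qquad T_n=2K_n\delta,\qquad \varrho(t)=1+\|p(t)-p_1\|+\|v(t)\|.$$

**Lemma 3.** Let Assumption 1 hold, and let every landmark be $(n,\delta,\theta)$-excited on $[0,\infty)$. There is $\mu>0$ such that, for all $t\ge T_n$,

$$W(t):=\sum_{t-T_n\le t_j<t}\Psi(t_j,t)^\top C_j^\top C_j\Psi(t_j,t)\ \ge\ \mu\,\varrho(t)^{-2(n-1)}I. \tag{18}$$

*Proof sketch.* Restricting an unobservable mode to $w=-\xi^\top q_i$ gives a multipole that depends polynomially on time and vanishes at every bearing of landmark $i$. Unless it is zero, its $2n$ zeros must visit $2n+2$ separated points in each window. A resultant bounds how often they can do so. Hence all $n$ restrictions vanish, and so does the mode, whose degree in $w$ is less than $n$. Appendix A gives the complete proof.

Define $x=z-\hat z$ and $\tilde R=R\hat R^\top$. The *map error* is $\max_i\|\hat r_i-r_i\|$, minimized over the orderings of the estimates.

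**Theorem 1.** Suppose that $n$ is known, the measurements are exact, and the hypotheses of Lemma 3 hold. For any $\lambda,k_R>0$, the observer (13)–(17) has the following properties.

i) For every $\hat z(0)$,

$$\|x(t)\|\le c\,\varrho(t)^{n-1}e^{-\lambda t}\|x(0)\|,\qquad \varrho(t)\le c(1+t)^2. \tag{19}$$

The body-frame velocity error, gravity error, and map error converge to zero exponentially. If $p$ and $v$ are bounded, $x=0$ is uniformly globally exponentially stable with rate $\lambda$.

ii) The equilibrium $(\tilde Rg,x)=(g,0)$ is stable. For each $\hat z(0)$, it is approached exponentially from all initial values of $\tilde Rg$ except at most one. Along these solutions, $\tilde R$ tends to a constant rotation about $g$, and $p-\tilde R\hat p$ tends to the centroid of the landmarks.

*Proof sketch.* The function $x^\top P^{-1}x$ decays at rate $2\lambda$, and Lemma 3 bounds $P^{-1}$ from below. Formula (17) is exact at $F$ and smooth near it. The attitude error obeys a gradient flow on the sphere with an exponentially decaying perturbation. Appendix B gives the complete proof.

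**Remark 1.** The proofs are unchanged if the known offset $p_c$ takes finitely many values depending on $j$. They therefore cover stereo rigs without matching between the two images.

### D. Sensor errors, false detections, and changing scenes

A *false detection* is an additional pair $(t_j,y_j)$ with an arbitrary $y_j\in\mathbb S^2$. False detections count toward the rate bound in Assumption 1.

**Theorem 2.** Let the true motion and detections satisfy the hypotheses of Lemma 3, with $p$ and $v$ bounded. Suppose that (13)–(14) receives continuous IMU signals and unit bearings within $\varepsilon$ of their true values, together with false detections indexed by $\mathcal J$. There are $\varepsilon_0,c>0$, independent of these perturbations, such that for $\varepsilon\le\varepsilon_0$,

$$\|x(t)\|\le c\Big(e^{-\lambda t}\|x(0)\|+\varepsilon+\sum_{j\in\mathcal J,\ t_j\le t}e^{-\lambda(t-t_j)}\Big). \tag{20}$$

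The proof is in Appendix C. When the true measurements are exact, the same model also applies to an unknown number of landmarks that enter and leave the view. The following result uses interpolation and factorization in the manner of [12].

**Proposition 1.** Let Assumption 1 hold, and let the IMU signals and true bearings be exact. Suppose that, on $[t-T_N,t]$, the number of detected landmarks plus the number of false detections is at most $N$, and that one landmark is $(N,\delta,\theta)$-excited.

Let $\mathcal K\subset\mathcal P_N$ consist of the values $E(t)$ of those solutions of (9) that satisfy $E(t_j;\xi_{y_j},0,-\xi_{y_j}^\top p_c)=0$ at every detection in this window. Regard $\mathcal K$ as a subset of $\mathbb C[s,\tau,w]$ by setting $\xi=\xi(1,s)$. Then its greatest common divisor can be normalized to

$$w^m+m\,\xi^\top\big(r-\nu(t)\tau-\tfrac12\eta(t)\tau^2\big)w^{m-1}+\cdots$$

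for some $m\ge1$ and $r\in\mathbb R^3$. In particular, it determines $\nu(t)$ and $\eta(t)$.

The proof is at the end of Appendix A. We make no robustness claim for this computation.

### E. Implementation notes

The matrix $A$ is affine in $(\omega,a)$, with constant coefficients that can be computed in advance. A correction inverts one $2\times2$ matrix and takes $O(D_n^2)=O(n^6)$ operations, and storing $P$ takes $O(D_n^2)$ memory. Neither cost grows with the number of past detections. Since $D_2=34$, $D_5=285$, and $D_{10}=1770$, direct implementation is limited to small sets of landmarks.

## VI. LOWER BOUNDS

### A. Order of an exact linear model

**Definition 2.** An *analytic exact linear model of order $D$* for $n$ unlabeled landmarks is a system

$$\dot z=A(t,\omega,a)z+B(t,\omega,a),\qquad \sigma=C(t,y)z+d(t,y),$$

with $z\in\mathbb R^D$ and a residual $\sigma$ of any finite dimension, together with a rule that assigns $z(0)$ to each initial state of (5) with distinct landmarks. The coefficients are real-analytic, with $y$ ranging over a nonempty open set $U\subset\mathbb S^2$. For all constant inputs, $t>0$, and $y\in U$, we require that:

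- $\sigma=0$ if $y$ is the bearing of a landmark;
- $\sigma\ne0$ if the line through the camera center along $y$ contains no landmark.

No regularity is imposed on the rule that assigns $z(0)$. By Lemma 2, (12) is such a model, since $\xi_y$ can be chosen analytically on the sphere with one point removed.

**Theorem 3.** Every analytic exact linear model for $n$ unlabeled landmarks has order

$$D\ \ge\ \sum_{k=1}^n(k+1)^2\ >\ D_n/4.$$

*Proof sketch.* For a family of planar motions, the residuals lie in a function space of dimension at most $D+1$. Rescaling and taking limits replaces it by a space of polynomials that is invariant under six derivations. This space contains an element of degree at least $n$ in one variable, from which the derivations generate $\sum_{k=0}^n(k+1)^2$ independent elements. Appendix D gives the complete proof.

### B. Number of lines of sight

**Proposition 2.** For every $n\ge2$, there are a smooth periodic motion, a detection schedule, and two disjoint sets of $n$ landmarks that produce the same IMU signals and the same unlabeled detections. Every landmark of either set is $(n-1,\delta,\theta)$-excited on $[0,\infty)$ for some $\delta,\theta>0$. Thus no estimator recovers the body-frame map in both cases.

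*Proof.* We adapt the polygon example of [16]. In a plane, let $V_m=(\cos\frac{\pi m}n,\sin\frac{\pi m}n)$, with $m$ taken modulo $2n$. For each $l=0,\dots,n-1$, the chords $V_mV_{2l+1-m}$ share a direction $u_l$ and match the even vertices with the odd ones. The directions $u_l$ are pairwise nonparallel.

Choose a unit vector $e$ with $e^\top u_l\ne0$ for all $l$, and apply the projective map $V\mapsto V/(2+e^\top V)$. It is finite on the unit disc and sends the point at infinity in direction $u_l$ to $o_l=u_l/(e^\top u_l)$. Each chord of direction $u_l$ becomes a segment that is collinear with $o_l$ and does not contain it. The images of the even vertices and of the odd vertices therefore have the same bearings from each $o_l$.

Take these two images as the landmark sets. Let $R=I_3$, and let the camera center visit $o_0,\dots,o_{n-1}$ periodically, detecting all landmarks at these points only. The two data streams coincide. A projective map keeps distinct lines distinct, so each landmark is seen along $n$ distinct lines per period. ∎

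With labels, Theorem 1 applied to each landmark separately recovers the map in this example. The ambiguity is therefore due entirely to the missing labels.

## VII. CONCLUSIONS

For a bias-free IMU and a known number of static landmarks, the exact linear error dynamics of [1] do not depend on data association. Neither does almost global convergence, provided that each landmark is persistently seen along $n+1$ separated lines. That number is sharp for map recovery, and the order of the model is within a factor of four of the minimum among analytic exact linear models.

The results are theoretical, and no simulations or experiments are reported. The constant $\mu$ comes from compactness arguments, and the noise margin may shrink quickly as $n$ grows. We leave open explicit estimates of these constants, and a robust recursive observer that needs only an upper bound on $n$.

## APPENDIX A: PROOFS OF LEMMA 3 AND PROPOSITION 1

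**Lemma 4.** Let $h(\xi,\tau)=\sum_{l=0}^{2n}\tau^lh_l(\xi)$ with $h_l\in\mathcal H_n$. Let $I_1,\dots,I_K$ be disjoint compact intervals, with $K>8\pi n^2/\theta$. Suppose that for each interval there are times $\tau_0,\dots,\tau_n$ in it and unit vectors $b_0,\dots,b_n$, whose lines make pairwise angles of at least $\theta$, such that $h(\xi_{b_l},\tau_l)=0$ for all $l$. Then $h=0$.

*Proof.* Suppose that $h(\cdot,\tau^*)\ne0$ for some real $\tau^*$. For $e\in\mathbb S^2$, let $M_e=I_3-2ee^\top$. Since zeros come in antipodal pairs, the zeros of $h(M_e\xi,\tau)$ on $\mathbb S^2$ are the mirror images of those of $h(\xi,\tau)$.

Let $\rho_e(\tau)$ be the resultant of these two binary forms of degree $2n$. It vanishes exactly when they have a common zero, including the case $h(\cdot,\tau)=0$. The resultant has total degree $4n$ in the coefficients of the forms, so $\deg\rho_e\le8n^2$.

If $\rho_e(\tau^*)=0$, then $M_eb=b'$ for some zeros $b,b'$ of $h(\cdot,\tau^*)$. This requires $e\perp b$ when $b=b'$, and $e\parallel b-b'$ otherwise. There are finitely many such pairs. Hence, for almost every $e$, the polynomial $\rho_e$ is nonzero and has at most $8n^2$ roots.

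Now draw $e$ uniformly from $\mathbb S^2$ and fix an interval $I_m$. We show that $\rho_e$ has a root in $I_m$ with probability at least $\theta/\pi$. This is immediate if $h(\cdot,\tau)=0$ for some $\tau\in I_m$.

Otherwise, the unordered $2n$-tuple of zeros is continuous on $I_m$. A continuous unordered tuple of complex numbers on an interval can be represented by continuous functions [18, Ch. II, Theorem 5.2]. Applying this in charts on short subintervals and concatenating gives $2n$ continuous paths on $\mathbb S^2$. These paths pass through the $2n+2$ points $\pm b_l$, so one path passes through two of them.

Those two points are at spherical distance at least $\theta$, so the plane $e^\perp$ separates them with probability at least $\theta/\pi$. In that event the path meets $e^\perp$. At that time a zero is fixed by $M_e$, and $\rho_e$ vanishes.

Summing over the disjoint intervals gives $K\theta/\pi\le8n^2$, a contradiction. ∎

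*Proof of Lemma 3.* For a solution $E$ of (9), define

$$E_i(t;\xi,\tau)=E\big(t;\xi,\tau,-\xi^\top q_i(t,\tau)\big).$$

For fixed $t$, this polynomial has the form required in Lemma 4. By (11),

$$E_i(t;\xi,\tau)=E^\circ\big(R(t)\xi,\ t+\tau,\ -(R(t)\xi)^\top p_i\big).$$

If $\iota(j)=i$, then $\xi_{y_j}^\top p_c=\xi_{y_j}^\top r_i(t_j)$. Consequently,

$$\big|E(t_j;\xi_{y_j},0,-\xi_{y_j}^\top p_c)\big|=\big|E_i(t;\xi_{b_j},t_j-t)\big|,\qquad b_j=R(t)^\top R(t_j)y_j. \tag{21}$$

Take $I_m=[-2m\delta,-(2m-1)\delta]$ for $m=1,\dots,K_n$. The choices of times and separated directions allowed in Lemma 4 form a compact set. On its product with the unit sphere of polynomials $h$, the sum of the values $|h(\xi_b,\tau)|^2$ is continuous, and it is positive by Lemma 4. It therefore has a minimum $\mu_0>0$ that depends only on $(n,\delta,\theta)$. For $E(t)\in\mathcal P_n^0$, the excitation hypothesis and (21) give

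$$E(t)^\top W(t)E(t)\ge\mu_0\sum_{i=1}^n\|E_i(t)\|^2. \tag{22}$$

Next, put $G(\xi,\tau,w)=E(t;\xi,\tau,w-\xi^\top q_1)\in\mathcal P_n^0$. Then

$$E_i=G\big(\xi,\tau,\xi^\top R^\top(p_1-p_i)\big).$$

For each $R$, the linear map $G\mapsto(E_1,\dots,E_n)$ is injective. Indeed, by (1), the $n$ substituted values of $w$ are distinct at $\xi=\xi_y$ for all but finitely many $y$, whereas $\deg_wG\le n-1$. Compactness of $\mathbb{SO}(3)$ gives $\|G\|^2\le c\sum_i\|E_i\|^2$.

Finally, $E(t)=G(\xi,\tau,w+\xi^\top q_1)$, and the coefficients of $q_1$ are bounded by $c\varrho$. Hence $\|E(t)\|\le c\varrho^{n-1}\|G\|$. Combining these bounds with (22) proves (18). ∎

*Proof of Proposition 1.* Call the excited landmark $p_1$. Identity (21) holds on all of $\mathcal P_N$. For $E\in\mathcal K$, Lemma 4 with $N$ in place of $n$ gives $E_1=0$. Thus $w+\xi^\top q_1$ divides every element of $\mathcal K$.

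Now list the detected landmarks, add one static point on the line of sight of each false detection, and add arbitrary static points until there are $N$. By Lemma 2, the product (8) for this list belongs to $\mathcal K$. Its factors are monic and linear in $w$, hence irreducible. The greatest common divisor is therefore, up to a constant, a nonempty subproduct. All factors contain the same $\nu$ and $\eta$, which gives the stated coefficient. The components of $\xi(1,s)$ are linearly independent polynomials, so this coefficient determines both vectors. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Translational subsystem.* The matrix $J=P^{-1}$ satisfies $\dot J=-JA-A^\top J-2\lambda J$ and $J^+=J+C_j^\top C_j$. Hence

$$J(t)=e^{-2\lambda t}\Psi(0,t)^\top J(0)\Psi(0,t)+\sum_{t_j\le t}e^{-2\lambda(t-t_j)}\Psi(t_j,t)^\top C_j^\top C_j\Psi(t_j,t). \tag{23}$$

Using the first term on $[0,T_n]$ and Lemma 3 afterward, we obtain $J(t)\ge c^{-1}\varrho(t)^{-2(n-1)}I$.

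The error obeys $\dot x=Ax$ and $x^+=(J^+)^{-1}Jx$. Thus $\mathcal V=x^\top Jx$ satisfies

$$\dot{\mathcal V}=-2\lambda\mathcal V,\qquad \mathcal V^+=x^\top J(J^+)^{-1}Jx\le\mathcal V. \tag{24}$$

This proves the first bound in (19). The second follows from the boundedness of $a$. By (15), the errors in $\hat r_0$, $\hat\nu$, and $\hat\eta$ are at most $c\|x\|$.

To bound $J$ from above, note that (9) involves only $(\omega,a)$. We may therefore apply (11) to the auxiliary solution of (5) that has the same inputs, zero gravity, and $R(t)=I_3$, $p(t)=v(t)=0$. This gives

$$E(s;\xi,\tau,w)=E\big(t;\ R(s)\xi,\ \tau+s-t,\ w-(R(s)\xi)^\top(p(s)+v(s)\tau)\big).$$

Hence $\|\Psi(s,t)\|$ is bounded by a polynomial in $|t-s|$ that depends only on $n$ and the bound on $a$. The detection rate is bounded, so (23) gives $J\le cI$. If the true $p$ and $v$ are bounded, $J$ is also uniformly positive definite. Then (24) yields $\|x(t)\|\le ce^{-\lambda(t-s)}\|x(s)\|$ for all $t\ge s$.

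*Map.* The roots of $F(\xi_y,0,\cdot)$ are $w_i=-\xi_y^\top r_i$. At a simple root, the product rule gives $y^\top\nabla_\xi F/\partial_wF=y^\top r_i$. Thus (17) is exact when $\hat F=F$ and the roots are distinct.

Replace $w$ by $w-\xi^\top r_1$ in both $F$ and $\hat F$. This preserves distances between roots and subtracts $r_1$ from both the true points and the points (17). The new coefficient error is at most $c\varrho^{n-1}\|x\|$. The new true points $R^\top(p_i-p_1)$ range over a compact set of configurations.

For each configuration, some $y\in\mathcal Y$ is parallel to none of the $\binom n2$ differences. By (1) and compactness, the best root separation is at least some $\gamma>0$. If the coefficient error is small enough, continuity of roots shows that the selected $y$ has true separation at least $\gamma/2$. Simple roots depend smoothly on the coefficients, and so does (17). The map error is therefore at most $c\varrho^{n-1}\|x\|$ once this quantity is small. This completes the proof of i).

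*Attitude.* We use the argument of [6, Theorem 1]. Let

$$e=\frac g{\|g\|},\qquad \beta=\tilde Re,\qquad m=\frac{R\hat\eta}{\|g\|},\qquad k=k_R\|g\|^2.$$

The signal $m$ does not depend on $\hat R$, and $\|m-e\|\le c\exp(-\lambda t/2)\|x(0)\|$ by (19). From (16),

$$\dot{\tilde R}=-k[m\times\beta]_\times\tilde R,\qquad \dot\beta=k\,\pi(\beta)m.$$

The distance $\ell=\|\beta-e\|\in[0,2]$ then satisfies, almost everywhere,

$$\dot\ell\le-k\ell(1-\ell^2/4)+k\|m-e\|. \tag{25}$$

The last term has integral at most $c\|x(0)\|$, which proves stability. It also follows that $\ell$ converges and that $\ell(1-\ell^2/4)$ is integrable. The limit is thus $0$ or $2$. If it is $0$, (25) gives exponential convergence.

Two solutions driven by the same $m$ satisfy

$$\frac d{dt}\|\beta_1-\beta_2\|^2=-k\,m^\top(\beta_1+\beta_2)\,\|\beta_1-\beta_2\|^2.$$

If both tend to $-e$, the coefficient on the right tends to $2k>0$. Their distance is bounded, so the solutions coincide. At most one initial value of $\beta$ is therefore exceptional.

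For every other value, $m\times\beta$ is integrable, so $\tilde R$ converges to a rotation that fixes $g$. Finally, $p-\tilde R\hat p=p+R\hat r_0\to\frac1n\sum_ip_i$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Primes denote quantities computed from the perturbed data. Since $A$ is affine in the inputs, Gronwall's inequality gives $\|\Psi'-\Psi\|\le c\varepsilon$ over intervals of length at most $T_n$, for $\varepsilon\le1$. The matrix $C_j^\top C_j$ is a smooth function of $y_j$ on $\mathbb S^2$, and each window contains boundedly many detections. The contribution of the true detections to (18) therefore changes by at most $c\varepsilon$. False detections add positive semidefinite terms.

Since $\varrho$ is bounded, $W'$ is uniformly positive definite for small $\varepsilon$. The argument of Appendix B then gives $c^{-1}I\le J'\le cI$. It also shows that the unforced error system is uniformly exponentially stable with rate $\lambda$. The gains $L_j'=(J'^+)^{-1}C_j'^\top$ are bounded.

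The actual error satisfies

$$\dot x=A'x+(A-A')z+B(a-a'),\qquad x^+=(I-L_j'C_j')x+L_j'(C_j'z+d_j').$$

Because $z$ is bounded, the continuous forcing is at most $c\varepsilon$. By (10), $\|C_j'z+d_j'\|$ is at most $c\varepsilon$ at a true detection and at most $c$ at a false one. Variation of constants and the bound on the detection rate give (20). ∎

## APPENDIX D: PROOF OF THEOREM 3

*Step 1: planar motions.* Choose orthonormal vectors $e_1,e_2$ with $e_1\in U$. Take $R=I_3$, $\omega=0$, and $a=-g+\alpha e_2$. Let the camera center start at the origin with velocity $v_1e_1+v_2e_2$, and place the landmarks at $X_ie_1+Y_ie_2$. Introduce coordinates $(s,\tau,w)$ by

$$y=\frac{e_1+se_2}{\sqrt{1+s^2}},\qquad t=1+\tau,\qquad w=\tfrac12\alpha t^2+s.$$

Near the origin, $(y,t,\alpha)$ is an analytic function of $(s,\tau,w)$. Landmark $i$ lies on the line of sight exactly when $Y_i-v_2t-\alpha t^2/2=s(X_i-v_1t)$, that is, when

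$$w=k_{1i}+k_{2i}s+k_3\tau+k_4s\tau, \tag{26}$$

where $k_{1i}=Y_i-v_2$, $k_{2i}=1+v_1-X_i$, $k_3=-v_2$, and $k_4=v_1$.

Call a family of $n$ graphs (26) *admissible* if the pairs $(k_{1i},k_{2i})$ are distinct. Every admissible family with small coefficients arises from distinct landmarks in front of the camera.

Solutions of analytic differential equations depend analytically on time and parameters. On a fixed small ball, the residual is therefore

$$\sigma=G_0(s,\tau,w)+\sum_{l=1}^Dz_l(0)\,G_l(s,\tau,w),$$

where the $G_l$ are analytic and do not depend on the landmarks or the initial velocity. Their span $\mathcal F$ has dimension $M\le D+1$. By Definition 2, for each admissible family with small coefficients, $\mathcal F$ contains a nonzero function that vanishes on all its graphs.

*Step 2: reduction to polynomials.* Give $s,\tau,w$ the weights $1,1,3$, and let $S_\epsilon(s,\tau,w)=(\epsilon s,\epsilon\tau,\epsilon^3w)$. Choose a basis $f_1,\dots,f_M$ of $\mathcal F$ adapted to the filtration by weighted order of vanishing at the origin. The lowest weighted-homogeneous parts $f_l^0$, of degrees $m_l$, are then linearly independent. Moreover, $\epsilon^{-m_l}f_l\circ S_\epsilon\to f_l^0$ locally uniformly as $\epsilon\to0$.

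The map $S_\epsilon$ sends any admissible family to the admissible family with coefficients $(\epsilon^3k_{1i},\epsilon^2k_{2i},\epsilon^2k_3,\epsilon k_4)$. For small $\epsilon$, Step 1 thus provides a combination of the functions $\epsilon^{-m_l}f_l\circ S_\epsilon$, with a unit coefficient vector, that vanishes on the original graphs wherever it is defined. Passing to a convergent subsequence of coefficient vectors shows that $\mathcal F_0=\operatorname{span}\{f_l^0\}$ has the following property:

> $(*)$ For every admissible family, the space contains a nonzero element that vanishes on all $n$ graphs.

*Step 3: an invariant space.* This step is an elementary form of the Borel fixed-point argument [19]. Let $\mathcal W$ be the space of vector-valued polynomials of weighted degree at most $\max_lm_l$. Its $M$-dimensional subspaces with property $(*)$ form a closed subset of the Grassmannian, again by compactness of the unit sphere. Consider the derivations

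$$\partial_w,\quad s\partial_w,\quad \tau\partial_w,\quad s\tau\partial_w,\quad \partial_s,\quad \partial_\tau. \tag{27}$$

Each lowers the weighted degree, so it is nilpotent on $\mathcal W$. Their flows permute the admissible families and hence preserve $(*)$.

If $Z$ is nilpotent and $\mathcal G$ is a subspace, the Plücker coordinates of $\exp(rZ)\mathcal G$ are polynomials in $r$. This subspace therefore has a limit as $r\to\infty$. Shifting $r$ does not change the limit, so the limit is $Z$-invariant.

Starting from $\mathcal F_0$, take such limits for the six derivations in the order listed. The first four commute. The last two commute with each other and normalize the span of the first four. Each limit thus keeps the invariances already obtained. We arrive at an $M$-dimensional space that has property $(*)$ and is invariant under (27).

*Step 4: counting.* Apply $(*)$ to the graphs $w=1,\dots,w=n$. Some component of the resulting element is nonzero and has degree at least $n$ in $w$. Projecting onto that component gives a space of scalar polynomials that has dimension at most $M$ and is invariant under (27).

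Differentiating in $w$, and then in $s$ and $\tau$, shows that this space contains a polynomial that is monic of degree $n$ in $w$. For $0\le j,l\le k\le n$, the monomial $s^j\tau^l$ is a product of $k$ factors from $\{1,s,\tau,s\tau\}$. Applying the corresponding $k$ derivations gives an element whose leading term in $w$ is a nonzero multiple of $s^j\tau^lw^{n-k}$. These elements are linearly independent. Hence

$$D+1\ge M\ge\sum_{k=0}^n(k+1)^2.$$

Since $(2k+1)^2<4(k+1)^2$, comparison with (4) completes the proof. ∎
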